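# Hill Plots of Log-Concave and Gaussian-Copula Time Series: Can Memory Make the Apparent Exponent Decrease with the Quantile?

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical tail exponents of financial returns tend to grow with the quantile at which they are measured, and this has been taken as evidence against a power law. We study the shape of the Hill plot for two large classes of stationary sequences, with no mixing condition and no assumption on the decay of correlations. The law may depend on the sample size $n$, the estimator uses $n^{1-s}$ order statistics with $0<s<1$, and limits are taken along subsequences, which always exist.

First, if the log-amplitudes are jointly log-concave with bounded mean and variance, the inverse of the apparent exponent converges, locally in $L^1$, to a deterministic non-increasing function of $s$. Wherever this limit is positive and continuous, the convergence is pointwise and the empirical law of the exceedances becomes Pareto.

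Then, for a Gaussian copula with a Pareto, log-Weibull or stretched-exponential marginal, we show that dependence multiplies the true local exponent by $1/(1-\rho)$, where $\rho$ is the expected mean correlation between the dates of the exceedances. This holds at all but countably many $s$ in the range where the sample quantiles keep growing. The limiting factor is at least one and, once it has begun to increase, it increases strictly.

Conversely, with correlation times spread over powers of $n$, an exact Pareto marginal can produce the Hill plot of a stretched-exponential or log-Weibull law. For the discrete multifractal random walk, we obtain the limit of Hill's estimator predicted by Muzy, Bacry and Kozhemyak.

**key-words:** Hill estimator, long memory, log-concave measures, Ehrhard's inequality, Pareto distribution, stretched exponential

## 1 Motivation of the study

The tail of a distribution of returns has to be read from a single trajectory, along which the volatility stays correlated over a sizeable part of the observation window. What one measures is the tail of the sample, and its relation to the tail of the law is a question in its own right.

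Malevergne, Pisarenko and Sornette (2003), hereafter MPS, made two observations that bear on it. In three of the four Dow Jones and Nasdaq tails they examined, Hill's (1975) estimate of the exponent $b$ grows about linearly with the logarithm of the inverse exceedance probability, as it would for a stretched exponential. In simulations where a Gaussian process is transformed into a volatility with a prescribed marginal, stronger memory lowers the estimates of $1/b$.

MPS read the first observation as a sign that the tails are probably thinner than power laws of moderate exponent. The second suggests that memory might itself make the exponent grow. To weigh these readings, one must know which Hill plots dependence is able to produce.

The mathematical theory of Hill's estimator for time series concerns memory weak enough to preserve consistency. Hsing (1991) and Drees (2000) work under weak dependence conditions. Kulik and Soulier (2011) and Scheffel, Oesting and Stupfler (2025) treat particular long memory models. The theory of Gaussian maxima, from Berman (1964) and Mittal and Ylvisaker (1975) to Li and Muirhead (2026), prescribes how the correlations decay.

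For memory as long as a power of the sample size, the closest work is that of Muzy, Bacry and Kozhemyak (2006). They argue heuristically that, for a multiplicative cascade, tail estimators measure a local slope of the multifractal spectrum. Bacry et al. (2010) and Duvernet (2009) prove related statements on the scaling exponents of empirical moments. Such exponents count exceedances up to a factor $n^{o(1)}$, whereas Hill's estimator at a given rank depends on ratios of counts of order one.

We show that no description of the memory is needed. Stationarity and joint log-concavity are enough to make the Hill plot deterministic and monotone in the limit, and the sample locally Pareto at the thresholds specified in Theorem 1. For Gaussian copulas, Theorem 2 identifies the bias at those thresholds and shows that its growth, once started, never gives way to a plateau. Theorem 3 characterizes the continuous plots that non-negative decreasing correlations can produce. Linear growth of the kind found by MPS is among them.

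Several ideas have earlier sources.

- Log-concavity of Gaussian disorder, seen from a fixed configuration, has recently been used to prove that the pressure of Ising spin glasses is concave in the variances of the disorder (arXiv:2612.47098 and arXiv:2612.43423; see Auffinger and Chen (2016) for the mean-field limit). The monotonicity in Theorem 2 is the analogue of that concavity. The convexity in Theorem 2(i) is a stronger property, and the local law in Theorem 1 requires a different argument.
- Our treatment of dates near the ends of the sample uses a counting argument akin to that of Samorodnitsky and Shen (2013).
- The link between multiscale correlations and Derrida's generalized random energy model is due to Fyodorov and Bouchaud (2008). Arguin and Ouimet (2016) prove a version for the free field.

Section 2 sets up the models. Section 3 states the general results, section 4 computes explicit plots, and section 5 discusses the consequences. The proofs are in the appendices.

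## 2 Some basic definitions

### 2.1 The sample and its Hill plot

For each $n$, let $(Z_t)_{t\in\mathbb Z}$ be a stationary sequence. Its law may depend on $n$, so that correlation times can be compared with the sample size. Put $L=\ln n$, order the sample $Z_1,\dots,Z_n$ as $Z_{(1)}\ge\dots\ge Z_{(n)}$, and set
$$
M_k=\frac1k\sum_{j\le k}Z_{(j)},\qquad h_k=M_k-Z_{(k+1)} .
$$
For positive data $Y_t$, Hill's estimate of the exponent is $\hat b_k=1/h_k$, computed with $Z_t=\ln Y_t$.

A sequence of ranks $k$ has *depth* $s\in(0,1)$ if $k=n^{1-s+o(1)}$. Larger depths correspond to higher quantiles. This is the logarithmic axis used by MPS and studied by Drees, de Haan and Resnick (2000). All limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

We make two assumptions.

**(H1)** Every finite-dimensional law of $Z$ is log-concave, that is, it has a log-concave density on some affine subspace.

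**(H2)** There is a scale $a=a_n>0$ such that $\mathrm EZ_0=o(a)$, $\mathrm EZ_{(1)}=O(a)$, and $\operatorname{Var}f(Z_1,\dots,Z_n)=o(a^2)$ uniformly over functions $f$ that are 1-Lipschitz for the maximum norm.

We use (H1) through the inequality of Prékopa (1971) and Borell (1975). For a log-concave law $\mu$, convex Borel sets $C,D$ and $0<\lambda<1$,
$$
\mu(\lambda C+(1-\lambda)D)\ge\mu(C)^\lambda\mu(D)^{1-\lambda}. \tag{1}
$$

The functions $x_n(s)=\mathrm EM_{\lceil n^{1-s}\rceil}/a$ are non-decreasing and uniformly bounded on $[0,1]$. By Helly's theorem, every subsequence has a further subsequence along which they converge pointwise. We call the limit $x$ the *profile*. It satisfies $x(0)=0$.

Let $s_*$ be the smallest $s\in[0,1]$ such that $x$ is constant on $(s,1]$. Beyond $s_*$, the sample quantiles stop growing on the scale $a$. A depth is *regular* if $0<s<s_*$ and $x'(s)$ exists.

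### 2.2 Two families of models

In both of the following families, (H2) is automatic.

**Multiplicative models.** Here $Z_t=\ln Y_t$ satisfies (H1), its mean and variance are bounded in $n$, and $a=L$. An example is the absolute return of a stochastic volatility model,
$$
Y_t=\exp\Big(\sum_jc_j\xi_{t-j}\Big)|\epsilon_t| .
$$
The innovations $\xi_j$ are iid, centered and log-concave, the independent iid noise $\epsilon_t$ is Gaussian or Student, and the coefficients are arbitrary with $\sum c_j^2$ bounded.

To check (H2), write $(Z_1,\dots,Z_n)$ as an affine image of an isotropic log-concave vector $V$ of dimension at most $n$. Then $f$ is a $\sqrt{\operatorname{Var}Z_0}$-Lipschitz function of $V$. By Klartag (2023, Theorem 1.2), every Lipschitz function $g$ satisfies $\operatorname{Var}g(V)\le CL\,\mathrm E|\nabla g(V)|^2$, with $C$ universal. Hence $\operatorname{Var}f=O(L)$. Log-concave variables have exponential tails, so $\mathrm EZ_{(1)}=O(L)$.

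**Gaussian copulas.** Here $Y_t=F^{-1}(\Phi(X_t))$, where $\Phi$ is the normal distribution function and $X$ is a stationary standard Gaussian sequence with an arbitrary correlation function $r=r_n$. We take $Z=X$ and $a=\sqrt{2L}$. The Gaussian Poincaré inequality gives $\operatorname{Var}f\le1$.

The marginal $F$ is a fixed law on $(0,\infty)$ with a continuous positive density near infinity. We assume that its local exponent
$$
b_F(u)=\frac{uF'(u)}{1-F(u)}
$$
is a regularly varying function of $-\ln(1-F(u))$, of some index $\alpha$. This covers the families of MPS:

- $\alpha=0$ for the Pareto law;
- $\alpha=1-1/c$ for the log-Weibull law with form parameter $c$;
- $\alpha=1$ for the stretched-exponential and Gamma laws.

## 3 Can long memory bend the Hill plot in both directions?

### 3.1 The general shape of a sample tail

**Theorem 1.** *Assume (H1) and (H2), and let $n\to\infty$ along a sequence for which the profile $x$ exists.*

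*(i) The profile is concave and continuous on $(0,1]$, and $Z_{(k)}/a\to x(s)$ whenever $k$ has depth $s$. In particular, all but countably many depths in $(0,s_*)$ are regular, and $x'(s)>0$ at each of them.*

*(ii) Let $k$ have a regular depth $s$, and put $\beta=L/(a\,x'(s))$. Then, for every $v\ge0$,*
$$
\frac1k\#\big\{j\le k:\ \beta(Z_{(j)}-Z_{(k+1)})>v\big\}\to e^{-v},\qquad\text{and}\qquad\beta h_k\to1 .
$$

*(iii) For $0<s_1<s_2<1$,*
$$
\int_{s_1}^{s_2}\Big|\frac La\,h_{\lfloor n^{1-s}\rfloor}-x'(s)\Big|\,ds\to0 .
$$

For a multiplicative model, the theorem says that at each regular depth the ratios $Y_{(j)}/Y_{(k+1)}$, $j\le k$, have a Pareto empirical law in the limit, and
$$
\hat b_k\to1/x'(s).
$$
This exponent is not random and does not decrease with the quantile.

Suppose moreover that the marginal of $Y$ is fixed and regularly varying with exponent $b$. Markov's inequality for the number of exceedances gives $x(s)\le s/b$. Concavity then gives $x'(s)\le x(s)/s\le1/b$, so the apparent exponent is at least the true one.

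Stationarity cannot be replaced by equality of the marginals. A sample made of $\lfloor\sqrt n\rfloor$ independent standard Gaussian variables, together with $n-\lfloor\sqrt n\rfloor$ copies of one more, has the non-concave profile $\sqrt{(s-1/2)_+}$.

Every increasing staircase is a possible Hill plot. Take $0=s_0<\dots<s_J=1$, $0<b_1<\dots<b_J$ and periods $P_j=2^{\lfloor s_j\log_2n\rfloor}$. With iid standard exponential variables $\xi^j_i$, set
$$
Z_t=\sum_{j\le J}b_j^{-1}\xi^j_{t\bmod P_j}.
$$
This is a multiplicative model with a fixed marginal of exponent $b_1$, and $x'=1/b_j$ on $(s_{j-1},s_j)$. The lower bound on $x(s)$ comes from choosing the best residue class at each level below $j$, and then a fraction $n^{s_{j-1}-s}$ of the classes at level $j$. For the upper bound, Markov's inequality shows that all but $n^{1-s+o(1)}$ dates satisfy $\xi^1+\dots+\xi^i\le(\min(s_i,s)+o(1))L$ for every $i$. One concludes by summation by parts.

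### 3.2 The bias created by a Gaussian copula

For a Gaussian copula, the effect of the dependence can be separated from that of the marginal. Let $T_1,\dots,T_k$ be the dates of the $k$ largest values of $X$, with ties broken by date, and put
$$
\rho_k=\mathrm E\,\frac1{k^2}\sum_{i,j\le k}r(T_i-T_j).
$$

**Theorem 2.** *Consider a Gaussian copula model as in section 2.2, along a sequence for which the profile $x$ of $X$ exists. At regular depths define $A(s)=1/(2x(s)x'(s))$.*

*(i) There is a convex function $\varphi\ge0$ with $\varphi(0)=0$ such that*
$$
s=x(s)^2+\varphi(x(s))^2,\qquad0\le s\le s_* .
$$

*(ii) $A\ge1$. There is $s_0\in[0,s_*]$ such that $A$ is constant on the regular depths below $s_0$ and strictly increasing on those above $s_0$.*

*(iii) If $k$ has a regular depth $s$, then*
$$
\frac{\hat b_k}{b_F(Y_{(k+1)})}\to A(s)\qquad\text{and}\qquad\rho_k\to1-\frac1{A(s)} .
$$

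*(iv) Let $F$ be Pareto with exponent $b$, and let $\epsilon_t$ be iid standard Gaussian, independent of $X$. If $k$ has a regular depth $s$, Hill's estimate computed from $|Y_t\epsilon_t|$ also tends to $bA(s)$.*

Part (iv) covers the Pareto volatility model simulated by MPS, with their exponential correlation function replaced by an arbitrary one. For a Pareto marginal, the theorem reads
$$
\hat b_k=\frac b{1-\rho_k}+o_P(1). \tag{2}
$$
At a regular depth, Hill's estimator is therefore consistent if and only if $\rho_k\to0$. Otherwise $1/b$ is underestimated, which is the sign of the bias that MPS observed.

For a general marginal and ranks $k_1,k_2$ of regular depths $s_1<s_2$, part (iii) gives
$$
\frac{\hat b_{k_2}}{\hat b_{k_1}}\to\Big(\frac{x(s_2)}{x(s_1)}\Big)^{2\alpha}\frac{A(s_2)}{A(s_1)} . \tag{3}
$$
This exceeds one whenever $\alpha>0$. No stationary Gaussian copula can flatten the Hill plot of a stretched exponential between two regular depths.

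## 4 Producing a stretched exponential from a power law

### 4.1 Decreasing correlations

Suppose that $r_n(t)$ is non-negative and non-increasing in $t\ge0$, and that
$$
r_n(\lfloor n^{1-u}\rfloor)\to R(u),\qquad0<u<1. \tag{4}
$$
Set $R(1)=1$, and let $w$ be the derivative of the least concave majorant of $R$ on $(0,1]$.

**Theorem 3.** *(i) Under these assumptions the profile exists, $s_*$ is the Lebesgue measure of $\{w>0\}$, and every $s\in(0,s_*)$ is regular. Moreover*
$$
s=\int_0^1\min(1,\gamma^2w)\,du,\qquad\frac1{A(s)}=\int_0^1\min\Big(w,\frac{\sqrt w}\gamma\Big)du, \tag{5}
$$
*where $\gamma>0$ is determined by the first equation.*

*(ii) Let $A:[0,1]\to[1,\infty)$ be continuous and non-decreasing, and put $x(s)=(\int_0^sdu/A)^{1/2}$. Then $A$ is produced on $(0,1)$ by such correlations if and only if $xA$ is a convex function of $x$. In that case $r_n$ can be chosen as a mixture of exponentials $e^{-|t|/\tau}$ with $1\le\tau\le n$.*

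### 4.2 Three shapes with the same Pareto marginal

Take $1-F(u)=u^{-b}$ for $u\ge1$. Then $\ln Y_{(k)}\sim Lx(s)^2/b$ and $\ln(n/k)\sim sL$.

1. *A single correlation time.* If $r(t)=e^{-|t|/\tau}$ with $\tau=n^\nu$ and $0<\nu<1$, then $s_*=1-\nu$ and $A=1$. The estimator is consistent as long as $k$ exceeds $\tau$ by a power of $n$.

2. *The stretched exponential.* For $A(s)=1+\kappa s$ with $\kappa>0$, one finds $xA=xe^{\kappa x^2}$, which is convex. Hence there is a copula for which
$$
\hat b_k=b+c\ln(n/k)+o_P(1),\qquad c=\kappa b/L,
$$
at every depth. This is the local exponent of the survival function $\exp[-(b/c)(u^c-1)]$. It has the linear form fitted by MPS, with a small exponent $c$.

3. *The log-Weibull law.* For $A(s)=(1+\kappa s)^{1-1/c}$ with $c>1$, one finds $xA=x(1+\kappa x^2/c)^{c-1}$, which is again convex. The Hill plot is that of a log-Weibull law with form parameter $c$, conditioned to exceed a threshold.

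### 4.3 The multifractal random walk

The discrete model of Bacry, Delour and Muzy (2001) has absolute returns $Y_t=e^{\omega_t}|\epsilon_t|$, up to a constant factor. The noise is iid standard Gaussian, and $\omega$ is an independent centered Gaussian sequence with covariance $\lambda^2\ln_+(T/(1+|t|))$. Let $n=T^{1+\chi}$ with $\chi\ge0$.

**Corollary.** *In this model, for every $s\in(0,1)$ and every $k$ of depth $s$,*
$$
\hat b_k\to\sqrt{2(1+\chi)s}\,/\lambda .
$$

This is the log-normal case of equations (43)–(45) of Muzy, Bacry and Kozhemyak (2006).

**Proof.** The variable $\zeta_t=\ln|\epsilon_t|$ has a density proportional to $\exp(z-e^{2z}/2)$, so $Z=\omega+\zeta$ satisfies (H1). Conditioning on $\zeta$ and using the two variance bounds of section 2.2 gives (H2) with $a=L$.

For the standardized $\omega$, we have $R(u)=(1-(1+\chi)(1-u))_+$. Thus $w=1$, and Theorem 3 gives the profile $\sqrt s$ on the scale $\sqrt{2L}$.

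Adding $\zeta$ changes $\mathrm EM_k$ by at least $\mathrm E\zeta_0$, by Jensen's inequality, and by at most $\mathrm E\max_t\zeta_t=o(L)$. The profile of $Z$ is therefore $\lambda\sqrt{2s/(1+\chi)}$, and Theorem 1(ii) applies. ∎

## 5 Discussion and Conclusions

### 5.1 What does a growing exponent prove?

Within our models, a sample that looks Pareto above each high threshold says little about its marginal. The same appearance arises at every regular depth, whatever the memory. A growth of the exponent from one depth to the next does not refute a Pareto marginal either, as section 4.2 shows.

A flat plot is more informative. By (3), under a Gaussian copula it excludes stretched-exponential marginals and log-Weibull marginals with $c>1$.

These statements are asymptotic in $\ln n$, and we give no rate. They do not establish that memory is the cause of the growth seen in the Dow Jones and Nasdaq data. For a fixed correlation function tending to zero, $\rho_k\to0$ and the bias vanishes in the limit. GARCH processes and continuous cascades are not covered by our arguments.

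### 5.2 Consequences for the measurement of risk

The error has a definite sign. Under a Gaussian copula, the empirical quantile of frequency $n^{-s}$ has true exceedance probability $n^{-x(s)^2+o(1)}$, and $x(s)^2\le s$. At regular depths, the exponent used to extrapolate beyond that quantile is too large by the factor $A(s)\ge1$. Both errors lead one to underestimate large risks.

The suggestion of MPS that Pareto fits are too conservative thus rests on an assumption about the memory. Formula (2) identifies it for Gaussian copulas: the mean correlation between the dates of the exceedances must be small.

## Appendix A. Concavity of the profile

Write
$$
N(z)=\#\{1\le t\le n:Z_t>z\},\qquad\Psi(z)=\sum_{t=1}^n(Z_t-z)_+ .
$$
For $m>0$, let $\theta_m$ be the solution of $\Psi(\theta_m)=m$. Since $\Psi(z)=\max_j\,j(M_j-z)_+$, we have
$$
\theta_m=\max_{1\le j\le n}(M_j-m/j).
$$
Thus $M_j$ and $\theta_m$ are convex functions of the sample, 1-Lipschitz for the maximum norm.

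**Lemma A.1.** *Let $x$ be continuous at $s\in(0,1)$, let $k=n^{1-s+o(1)}$ and let $m=an^{1-s+o(1)}$. Then $M_k/a$, $Z_{(k)}/a$ and $\theta_m/a$ tend to $x(s)$.*

**Proof.** For $M_k$, use (H2) and monotonicity in $k$. For $Z_{(k)}$, use $2M_{2k}-M_k\le Z_{(k)}\le M_k$.

With $j=\lceil Lm/a\rceil$ we have $\theta_m\ge M_j-a/L$. With $j=\lfloor m/a\rfloor$ we have $\Psi(Z_{(j)})=j(M_j-Z_{(j)})=o_P(m)$, so $\theta_m\le Z_{(j)}$ w.h.p. ∎

The expected number of exceedances may be dominated by rare samples. We remove those samples by a *convex* constraint. Fix a continuity point $\sigma\in(0,1)$ and a number $y>x(\sigma)$, and define
$$
K_i=\Big\{\sum_{|t-i|<n}(Z_t-ya)_+\le3an^{1-\sigma}\Big\},\qquad p(z)=\Pr(Z_i>za,\ K_i).
$$
By stationarity, $p$ does not depend on $i$. By (1), it is log-concave in $z$.

**Lemma A.2.** *We have $\Pr(K_0)\to1$. Moreover:*

*(a) $p(z)\le3n^{-\sigma}/(z-y)$ for $z>y$;*

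*(b) $p(z)\ge n^{-s}/2$ for large $n$, if $z<x(s)$ and $s$ is either $1$ or a continuity point in $(0,1)$.*

**Proof.** If $K_i$ holds for some $1\le i\le n$, then $\Psi(ya)\le3an^{1-\sigma}$, and so $N(za)\le3n^{1-\sigma}/(z-y)$. This bounds $\sum_{i=1}^n\mathbf 1\{Z_i>za,K_i\}$, whose mean is $np(z)$, and proves (a).

Apply Lemma A.1 to each of the windows $(-n,0]$, $(0,n]$ and $(n,2n]$. W.h.p., the sum of $(Z_t-ya)_+$ over each is at most $an^{1-\sigma}$, and then all of $K_0,\dots,K_n$ hold. Under the assumption of (b), we also have $N(za)\ge n^{1-s}$ w.h.p. Taking expectations gives (b). ∎

**Proof of Theorem 1(i).** Let $s_1,s_2$ be admissible in Lemma A.2(b), let $0<\lambda<1$, and let $\sigma>\bar s=\lambda s_1+(1-\lambda)s_2$ be a continuity point in $(0,1)$.

Suppose that $x(\sigma)<\lambda x(s_1)+(1-\lambda)x(s_2)$. Choose $z_l<x(s_l)$ and $y>x(\sigma)$ with $z=\lambda z_1+(1-\lambda)z_2>y$. Log-concavity and (b) give $p(z)\ge n^{-\bar s}/2$, which contradicts (a).

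Hence $x(\bar s+)\ge\lambda x(s_1)+(1-\lambda)x(s_2)$. Continuity points are dense, so the right-continuous version of $x$ is concave on $(0,1]$. Being also non-decreasing, it is continuous there, and therefore equals $x$. Lemma A.1 now applies at every depth. ∎

## Appendix B. The local Pareto law

Fix a regular depth $s$ and a sequence $m=an^{1-s+o(1)}$. Put $\kappa=1/x'(s)$, so that $\beta a=\kappa L\to\infty$. Our aim is to prove that
$$
\psi_n(v):=\Psi(\theta_m+v/\beta)/m\to e^{-v},\qquad v\in\mathbb R. \tag{B.1}
$$
We first obtain exponential decay *in expectation*, above each member of a family of convex random thresholds. We then vary the threshold to show that the limit cannot be random.

### B.1 The ends of the sample are negligible

Fix $\varepsilon\in(0,s)$ and let $\ell=\lceil n^{1-\varepsilon}\rceil$. For a block $I$ of $\ell$ consecutive dates, define $\vartheta_I$ by
$$
\sum_{t\in I}(Z_t-\vartheta_I)_+=mn^{-\varepsilon/2}.
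$$
These variables have a common law, with mean $\mu$ say, and $\vartheta_I=\mu+o_P(a)$ by (H2). Put $\delta=(x(s)-x(s-\varepsilon/2))/4>0$.

By Markov's inequality, w.h.p. at least half of $\lfloor n/\ell\rfloor$ disjoint blocks of the sample satisfy $\vartheta_I\ge\mu-\delta a$. Then $\Psi(\mu-\delta a)\ge mn^{\varepsilon/2}/3$. Lemma A.1 at depth $s-\varepsilon/2$ gives $\mu/a\le x(s)-3\delta+o(1)$. It follows that $\vartheta_I\le\theta_m-\delta a$ w.h.p. for the first and the last block of the sample.

Call the dates of these two blocks *outer*, and the other dates of the sample *inner*. We have shown that, w.h.p.,
$$
\sum_{t\text{ outer}}\big(Z_t-\theta_m+a/\sqrt L\big)_+\le m/L. \tag{B.2}
$$
Since this holds for each fixed $\varepsilon$, it holds for some sequence $\varepsilon_n\to0$ that decreases slowly enough. We use such a sequence from now on, so that $\ell=n^{1-o(1)}$. By (B.2), only $o_P(\beta m)$ outer dates have $Z_t>\theta_m-a/(2\sqrt L)$.

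### B.2 The mean tail above a convex threshold

Fix $v_0>0$ and $\lambda\in[0,1]$. Put $m'=e^{-v_0}m$ and
$$
\theta=(1-\lambda)\theta_m+\lambda\theta_{m'} .
$$
This is a convex function of the sample, and $\theta_m\le\theta\le\theta_{m'}$. By (1), the function
$$
g_i(u)=L^{-1}\ln\Pr(Z_i>\theta+ua)
$$
is concave. It is also non-increasing and non-positive. All the estimates below are uniform over inner dates $i$.

*Upper bound.* Call a date $i$ dominant if at most $\beta m$ dates $t$ with $|t-i|<\ell$ satisfy $Z_t\ge Z_i$. Among $\ell$ consecutive dates at most $\beta m$ are dominant, as one sees by considering the dominant date of lowest value. By stationarity, a date is dominant with probability at most $\beta m/\ell=n^{-s+o(1)}$.

An inner date with $Z_i>\theta_m+1/\beta$ is dominant, because $\Psi(\theta_m)=m$. Hence
$$
g_i(u_0)\le-s+o(1),\qquad u_0=1/(\beta a)\to0. \tag{B.3}
$$

*Lower bound.* Let $s'\in(0,1)$ and $u<x(s')-x(s)$. Choose $\sigma>s$ and $y>x(\sigma)$ with $y+u<x(s')$. For large $n$, on $K_i$ we have $\Psi(ya)\le3an^{1-\sigma}\le m'$, and so $\theta\le ya$. Lemma A.2(b) gives
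$$
\Pr(Z_i>\theta+ua)\ge p(y+u)\ge n^{-s'}/2 .
$$
Given $\delta>0$, apply this at the points $\pm u$ with $s'=s\pm\kappa u+\delta u/2$. This is allowed for a small fixed $u>0$, since $x'(s)=1/\kappa$. For large $n$,
$$
g_i(\pm u)\ge-s\mp\kappa u-\delta u. \tag{B.4}
$$

*The slope.* Let $u_n\to0$. Then $g_i(u_n)\le-s+o(1)$. For $u_n\ge u_0$ this follows from (B.3) by monotonicity. For $u_n<u_0$ it follows by concavity, because the chord from $u_0$ to $u$ has bounded slope.

Compare the one-sided derivatives of $g_i$ at $u_n$ with the chords from $u_n$ to $\pm u$. By (B.4), they lie within $\delta+o(1)$ of $-\kappa$. As $\delta$ is arbitrary, they tend to $-\kappa$.

In terms of $G_i(v)=\Pr(Z_i>\theta+v/\beta)$, the slope of $\ln G_i$ tends to $-1$ uniformly on bounded sets. By concavity, for large $n$,
$$
\frac{G_i(v)}{G_i(0)}\to e^{-v},\qquad G_i(v)\le G_i(0)\,e^{-v+|v|/2}\quad\text{for all }v\in\mathbb R. \tag{B.5}
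$$
Integration gives $\mathrm E(Z_i-\theta-v/\beta)_+=(1+o(1))\,G_i(0)e^{-v}/\beta$.

Put $\tau_n=\beta(\theta_{m'}-\theta_m)$, so that $\psi_n(\tau_n)=e^{-v_0}$. For $v\ge0$, the outer dates contribute at most $1$ to $\psi_n(\lambda\tau_n+v)$, and at most $1/L$ w.h.p. by (B.2). Therefore
$$
\mathrm E\psi_n(\lambda\tau_n+v)=(1+o(1))\,C_ne^{-v}+o(1),\qquad C_n=\frac1{\beta m}\sum_{i\text{ inner}}G_i(0). \tag{B.6}
$$
Taking $v=0$ shows that $C_n$ is bounded, and that $C_n\to1$ when $\lambda=0$.

### B.3 The limit is not random

On $[0,\infty)$, the function $\psi_n$ is convex, non-increasing and non-negative, with $\psi_n(0)=1$. Its modulus of continuity at scale $\delta$ is at most $1-\psi_n(\delta)$, whose mean tends to $1-e^{-\delta}$. The $\psi_n$ are thus tight for locally uniform convergence.

Let $\psi$ be a limit in law. By (B.6), $\mathrm E\psi(v)=e^{-v}$. Hence $\psi$ tends to zero almost surely and, being convex, it is strictly decreasing as long as it is positive. The solution $\tau$ of $\psi(\tau)=e^{-v_0}$ is unique, and $(\psi_n,\tau_n)$ converges in law to $(\psi,\tau)$ along the same subsequence. Also
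$$
\mathrm E\tau\le e^{v_0}\,\mathrm E\int_0^\infty\psi<\infty .
$$

From (B.6),
$$
\mathrm E\psi(\lambda\tau+v)=e^{-v}\,\mathrm E\psi(\lambda\tau),\qquad v\ge0,\ 0\le\lambda\le1 .
$$
Integrating over $v\ge v_0$ and over $v\ge0$ gives
$$
\mathrm E\int_{v_0+\lambda\tau}^\infty\psi=e^{-v_0}\,\mathrm E\int_{\lambda\tau}^\infty\psi .
$$
Subtract this from the same identity with $\lambda=0$, divide by $\lambda$, and let $\lambda\to0$. Both quotients are dominated by $\tau$, so $\mathrm E[\tau(\psi(v_0)-e^{-v_0})]=0$. Since $\mathrm E\psi(v_0)=e^{-v_0}=\psi(\tau)$, we obtain
$$
\mathrm E\big[(\tau-v_0)(\psi(v_0)-\psi(\tau))\big]=0 .
$$
The integrand is positive unless $\tau=v_0$. Hence $\psi(v_0)=e^{-v_0}$ almost surely.

As $v_0$ is arbitrary, (B.1) holds for $v\ge0$, and locally uniformly by monotonicity. Applying this with $Cm$ in place of $m$, for any $C>1$, gives $\beta(\theta_m-\theta_{Cm})\to\ln C$ and extends (B.1) to all real $v$.

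### B.4 End of the proof of Theorem 1

Take $m=k/\beta$. Convergence of convex functions to a differentiable limit implies convergence of their one-sided derivatives. Thus, locally uniformly in $v$,
$$
N(\theta_m+v/\beta)/k=-\psi_n'(v+)\to e^{-v}. \tag{B.7}
$$
It follows that $\beta(Z_{(k+1)}-\theta_m)\to0$. The first assertion of (ii) is then (B.7). The second follows from $\beta h_k=\Psi(Z_{(k+1)})/m$ and (B.1).

For (iii), the identity $M_j-M_{j+1}=h_j/(j+1)$ and Lemma A.1 give
$$
\int_{s_1}^{s_2}\frac La\,h_{\lfloor n^{1-s}\rfloor}\,ds\to x(s_2)-x(s_1)=\int_{s_1}^{s_2}x'(s)\,ds .
$$
The positive part of $x'(s)-(L/a)h_{\lfloor n^{1-s}\rfloor}$ is bounded on $[s_1,s_2]$. It vanishes where $x'=0$, and it tends to zero at regular depths by (ii). Its integral therefore tends to zero in mean. These two facts give (iii). ∎

## Appendix C. Gaussian copulas

Here $a^2=2L$, and we write $\bar\Phi=1-\Phi$.

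### C.1 Proof of Theorem 2(i) and (ii)

Ehrhard's (1983) inequality states that, for the standard Gaussian measure $\mu$, non-empty closed convex sets $C,D$ of positive measure and $0<\lambda<1$,
$$
\Phi^{-1}\big(\mu(\lambda C+(1-\lambda)D)\big)\ge\lambda\Phi^{-1}(\mu(C))+(1-\lambda)\Phi^{-1}(\mu(D)).
$$

Take $K_0$ as in Appendix A. The variables $X_t-r(t)X_0$ form a linear image of a standard Gaussian vector independent of $X_0$. Applying the inequality to the sections of $K_0$ shows that
$$
\eta(z)=a^{-1}\max\big(0,\ -\Phi^{-1}(\Pr(K_0\mid X_0=za))\big)\in[0,\infty]
$$
is convex. For large $n$ we have $\Pr(K_0)>3/4$, so $\eta$ vanishes at some $z\le0$. It is therefore non-decreasing on $[0,\infty)$. For $0\le z<z'$, this gives
$$
\Pr(za<X_0\le z'a)\,\bar\Phi(a\eta(z'))\le p(z)\le n^{-z^2-\eta(z)^2}. \tag{C.1}
$$
With Lemma A.2(b), the upper bound yields
$$
z^2+\eta(z)^2\le s+o(1)\qquad\text{whenever }0\le z<x(s). \tag{C.2}
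$$
In particular $x(s)^2\le s$, and $x$ is continuous at zero.

If $s_*=0$ there is nothing more to prove. Otherwise $x$ is strictly increasing on $[0,s_*]$, and we define $\varphi(x(s))=\sqrt{s-x(s)^2}$.

Let $0<s_1<\sigma<s_2\le s_*$, and let $\lambda\in(0,1)$ satisfy $x(\sigma)<\lambda x(s_1)+(1-\lambda)x(s_2)$. Choose $0\le z_l<x(s_l)$ and $y,z$ with
$$
x(\sigma)<y<z<z'=\lambda z_1+(1-\lambda)z_2 .
$$
By convexity and (C.2),
$$
\eta(z')\le\lambda\sqrt{s_1-z_1^2}+(1-\lambda)\sqrt{s_2-z_2^2}+o(1).
$$
The lower bound in (C.1) and Lemma A.2(a) give $\sigma\le z^2+\eta(z')^2+o(1)$. Let $n\to\infty$, then $z_l\uparrow x(s_l)$ and $y,z\downarrow x(\sigma)$. We obtain
$$
\varphi(x(\sigma))\le\lambda\varphi(x(s_1))+(1-\lambda)\varphi(x(s_2)).
$$
Now let $\lambda$ increase to the value for which $x(\sigma)=\lambda x(s_1)+(1-\lambda)x(s_2)$. This proves (i).

Differentiating (i) at a regular depth gives
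$$
A=1+\frac{\varphi(x)}x\,\varphi'(x).
$$
Both factors in the product are non-negative and non-decreasing, so $A\ge1$ and $A$ is non-decreasing.

Suppose that $A(s_1)=A(s_2)$ with $s_1<s_2$. If the common value is $1$, then $A=1$ below $s_2$. Otherwise both factors are positive at $s_1$, so $\varphi(x)/x$ takes the same value at $x(s_1)$ and $x(s_2)$. Convexity then forces $\varphi$ to be linear on $[0,x(s_2)]$. In both cases $A$ is constant below $s_2$, which proves (ii). ∎

### C.2 Proof of Theorem 2(iii)

Note that $a\,x(s)/\beta=1/A(s)$. Write $\ln Y_t=f(X_t)$. For large $z$,
$$
f'(z)=\frac{\Phi'(z)}{\bar\Phi(z)\,b_F(e^{f(z)})}\sim\frac z{b_F(e^{f(z)})} .
$$
This function is regularly varying, since $-\ln\bar\Phi(z)\sim z^2/2$.

W.h.p., $X_{(1)},\dots,X_{(k+1)}$ lie in $[a\,x(s)/2,\,2a]$. By the uniform convergence theorem for regular variation,
$$
f(X_{(j)})-f(X_{(k+1)})=q_j\,f'(X_{(k+1)})\,(X_{(j)}-X_{(k+1)}).
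$$
Here the $q_j$ are bounded, and they tend to one uniformly over the $j$ with $\beta(X_{(j)}-X_{(k+1)})\le V$, for any fixed $V$. By (B.1) and (B.7), the other $j$ contribute $(1+V)e^{-V}+o_P(1)$ to $\beta h_k$. Letting $V\to\infty$, we find
$$
\frac1{\hat b_k}=(1+o_P(1))\frac{f'(X_{(k+1)})}\beta=\frac{1+o_P(1)}{A(s)\,b_F(Y_{(k+1)})} .
$$

We turn to $\rho_k$. Write $X_i=\langle e_i,W\rangle$, with unit vectors $e_i$ and a standard Gaussian vector $W$. Let $m=k/\beta$, $U_i=(X_i-\theta_m)_+$ and $S=\{i:U_i>0\}$.

The $U_i$ are Lipschitz functions of $W$, with $\nabla U_i=\mathbf 1\{i\in S\}(e_i-\nabla\theta_m)$ almost everywhere. Since $\sum U_i=m$, the gradient $\nabla\theta_m$ equals $\bar e=|S|^{-1}\sum_{i\in S}e_i$. Gaussian integration by parts gives
$$
\mathrm E\sum_{i\text{ inner}}X_iU_i=\mathrm E\sum_{i\in S,\ i\text{ inner}}\big(1-\langle e_i,\bar e\rangle\big). \tag{C.3}
$$

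On the left, $X_iU_i=\theta_mU_i+U_i^2$. The weights $U_i/m$ give mass $1-o_P(1)$ to the inner dates, and mass $(1+V)e^{-V}+o_P(1)$ to the dates with $U_i>V/\beta$. Also $\max U_i=O_P(a)$. The sum divided by $ma$ therefore tends to $x(s)$. It is dominated by $\max|X_i|/a$, which is bounded in $L^2$, so its mean converges too. The left side of (C.3) is thus $k/A(s)+o(k)$.

On the right, (B.2) and (B.7) show that both $|S|$ and the number of inner dates in $S$ are $k+o_P(k)$. The latter number has mean $kC_n\sim k$, so its ratio to $k$ converges in $L^1$. The right side is thus $k(1-\mathrm E|\bar e|^2)+o(k)$.

Finally, $S$ and $\{T_1,\dots,T_k\}$ are nested sets of asymptotically equal size, so $\mathrm E|\bar e|^2=\rho_k+o(1)$. ∎

### C.3 Proof of Theorem 2(iv)

The argument is a sample version of Breiman's (1965) lemma. Keep $m=k/\beta$, and put
$$
B=bA(s),\qquad\zeta_t=\ln|\epsilon_t|,\qquad v_t=\beta(X_t-\theta_m),\qquad D_t=f(X_t)-f(\theta_m).
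$$
Since $f'(z)\sim z/b$, we have $BD_t=(1+o_P(1))v_t$ uniformly over the dates with $|X_t-\theta_m|\le a/\sqrt L$. For fixed $d\in\mathbb R$ and $V>0$, we split
$$
\Sigma(d)=\frac1k\sum_{t=1}^n(D_t+\zeta_t-d)_+
$$
into three parts.

*Dates with $v_t>-V$.* By (B.1), (B.7) and the argument of C.2, the measure $k^{-1}\sum\delta_{D_t}$ over these dates converges, with its first moment, to $Be^{-By}dy$ on $(-V/B,\infty)$. Given $X$, their contribution has variance $O_P(1/k)$. It therefore tends to
$$
\int_{-V/B}^\infty\mathrm E(y+\zeta_0-d)_+\,Be^{-By}\,dy .
$$

*Dates with $X_t\le\theta_m-a/(2\sqrt L)$.* W.h.p., $-D_t$ is at least a constant times $\sqrt L$ for all of them, while $\max\zeta_t\le\ln L$. They then contribute nothing.

*The remaining dates.* Use $z_+\le e^{3Bz}/(3B)$. W.h.p., each of these terms has conditional mean at most $Ce^{2v_t}$ given $X$. There are $o_P(k)$ outer dates among them. For the inner dates, (B.5) with $\lambda=0$ gives
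$$
\mathrm E\sum_{t\text{ inner}}e^{2v_t}\mathbf 1\{v_t\le-V\}\le\sum_{j\ge0}e^{-2(V+j)}\sum_{t\text{ inner}}G_t(-V-j-1)\le C'k\,e^{-V/2}.
$$

Letting $V\to\infty$, we obtain $\Sigma(d)\to\mathrm E|\epsilon_0|^B\,e^{-Bd}/B$ for every $d$. As in B.4, the $(k+1)$-th largest value of $D_t+\zeta_t$ tends to the point where the derivative of this limit is $-1$. The mean excess above it, which is the value of $\Sigma$ there, tends to $1/B$. ∎

## Appendix D. Decreasing correlations

For a standard Gaussian family $(X_t)$ and $\gamma>0$, call $L^{-1}\,\mathrm E\ln\sum_te^{\gamma aX_t}$ its pressure. We use two known facts.

*Comparison (Kahane 1986).* If each correlation of one family is at least the corresponding correlation of another, minus $\varepsilon\ge0$, then the pressure of the first exceeds that of the second by at most $\gamma^2\varepsilon$. This is the usual Gaussian interpolation formula.

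*The generalized random energy model (Capocaccia, Cassandro and Picco 1987; Bovier and Kurkova 2004).* Index the family by words of $J$ digits, each taking $n^{1/J+o(1)}$ values. Let two words with exactly $j$ leading digits in common have correlation $c_j$, where $0\le c_0\le\dots\le c_J=1$. If $w_J$ is the derivative of the least concave majorant of the points $(j/J,c_j)$, then the pressure tends to $\int_0^1Q(\gamma\sqrt{w_J})\,du$. Here $Q(y)=1+y^2$ for $y\le1$ and $Q(y)=2y$ for $y\ge1$.

**Proof of Theorem 3(i).** Extend $R$ by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. Fix $J$, and number the dates from zero.

For an upper bound on the pressure, write the dates in base $D=\lceil n^{1/J}\rceil$ and enlarge the sample to $D^J$ dates. Two dates with exactly $j<J$ leading digits in common are less than $D^{J-j}$ apart. Their correlation is at least $R((j-2)/J)-o(1)$.

For a lower bound, use base $D=\lfloor n^{1/J}\rfloor$ and keep only the dates below $D^J$ whose digits are all even. Two of them with exactly $j<J$ leading digits in common are more than $D^{J-j-1}$ apart. Their correlation is at most $R((j+2)/J)+o(1)$.

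The pressure of the sample thus lies asymptotically between those of the models with $c_j=R((j\pm2)/J)$, $j<J$. On compact subsets of $(0,1)$, their concave majorants lie between the translates by $\pm3/J$ of the majorant of $R$. Hence $w_J\to w$ almost everywhere as $J\to\infty$. Since $\int w_J\le1$, the functions $Q(\gamma\sqrt{w_J})$ are uniformly integrable. The pressure therefore tends to $\int_0^1Q(\gamma\sqrt w)\,du$.

Now let $x$ be any subsequential profile. Group the ranks by depth, and use Theorem 1(i) and the continuity of $x$ on $[0,1]$. This gives
$$
L^{-1}\ln\sum_te^{\gamma aX_t}\to\max_{0\le s\le1}\{1-s+2\gamma x(s)\}.
$$
The variance of the left side is at most $2\gamma^2/L$, so its mean has the same limit. Therefore
$$
\max_{0\le s\le1}\{2\gamma x(s)-s\}=\int_0^1\big(Q(\gamma\sqrt w)-1\big)du,\qquad\gamma>0 .
$$
This determines the continuous, concave, non-decreasing function $x$, so the profile exists. The right side is differentiable in $\gamma$. Hence the maximizer $s$ is unique and satisfies
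$$
x(s)=\int_0^1\min(\gamma w,\sqrt w)\,du,\qquad s=\int_0^1\min(1,\gamma^2w)\,du. \tag{D.1}
$$

A point $s$ is the maximizer exactly when $1/(2\gamma)$ is a supergradient of $x$ at $s$. The second equation in (D.1) has exactly one solution $\gamma$ for $0<s<|\{w>0\}|$, and none for $s>|\{w>0\}|$. So $x'(s)=1/(2\gamma)$ in the first range, and $x$ is constant in the second. Since $A=\gamma/x$, we obtain (5). ∎

**Proof of Theorem 3(ii).** By (D.1), $x$ is a concave increasing function of $\gamma=xA$. This proves necessity.

Conversely, suppose that $\gamma=xA$ is convex in $x$. Its inverse function, extended by a constant beyond $x(1)A(1)$, is concave, with slope $1/A(0)\le1$ at zero. It can thus be written
$$
x=\int\min(\gamma,y)\,\mu(dy),
$$
where $\mu$ is a measure of mass at most one on a bounded subset of $(0,\infty)$. Since $ds=2xA\,dx=2\gamma\,dx$, we also have
$$
s=\int\min(\gamma,y)^2\,\mu(dy).
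$$
In particular, $y^2\mu(dy)$ is a probability measure.

Let $y(u)$ be its quantile function and set $w(u)=y(u)^{-2}$. This function is non-increasing, its integral is the mass of $\mu$, and it satisfies (D.1). Put $R_0=1-\int_0^1w\ge0$ and
$$
r_n(t)=R_0\,e^{-|t|/n}+\int_0^1\exp\big(-|t|/n^{1-u}\big)\,w(u)\,du .
$$
This mixture of exponentials is a correlation function. It satisfies (4) with $R(u)=R_0+\int_0^uw$, which is its own concave majorant. Part (i) shows that it produces the prescribed $A$. ∎
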